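\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Geometric Disproof of the Exact Eight-Point\\ Angular-Energy Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mouchet conjectured that the sum of the cosines of all angles determined by eight points of $\R^3$ is largest for a square antiprism of side $1$ and height $\sqrt{1+2\sqrt2}/2$. Zhao showed that the sum has negative derivative at this height and is larger at height $489/500$. We give a short proof of Zhao's theorem in full. Because the antiprism is inscribed in a sphere, the sign of the derivative is that of one inner product with a tangent vector. A comparison with $17/19+2/19=1$ then decides this sign for every height from $489/500$ on. The maximum over all eight-point configurations is not determined.
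\end{abstract}

\section{Introduction and scope}

Any $N$ distinct points of $\R^3$ determine $3\binom N3$ angles, and one may ask how large the sum of their cosines can be. Mouchet met this question while bounding the ground-state energy of attracting Coulomb particles \cite{MouchetJMP,MouchetNPA}, and proposed an exact answer for $N=8$ in \cite[Conjecture~3]{MouchetJMP}. The question was later listed by Hiriart-Urruty \cite[Problem~4]{HU}. In October 2026 Zhao \cite{Zhao} proved that the proposed answer is wrong. That is the only earlier proof we know.

Zhao's configuration gains less than $2\cdot10^{-6}$ on a value near $79.5$, so a direct comparison is laborious. The proof in \cite{Zhao} writes the angular sum in radicals, differentiates, and factors the result. It then shows that there is a unique best height, and locates that height by rational estimates with denominators of up to nine digits.

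We keep Zhao's first step, the reduction to a sum of unit vectors at one vertex, and prove it again in Section~\ref{sec:reduction}. Two observations replace the rest.
\begin{itemize}
\item As the height varies, the velocity of each unit vector is tangent to the circumscribed sphere. This gives the sign of the derivative with no radical expression to differentiate and factor (Section~\ref{sec:tangent}).
\item The resulting inequality splits into two one-line estimates, the sharper of which comes from $38^2=5\cdot17^2-1$. They hold on a whole half-line of heights, so the best height is never needed (Section~\ref{sec:certificate}).
\end{itemize}
No result of \cite{Zhao} is assumed.

\subsection{The antiprism and the statement}

For distinct $x_1,\dots,x_8\in\R^3$, let
\[
 F_8(x_1,\dots,x_8)=\sum_{i=1}^8\ \sum_{\substack{j<k\\ j,k\ne i}}
 \frac{\ip{x_j-x_i}{x_k-x_i}}{\norm{x_j-x_i}\,\norm{x_k-x_i}}.
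\]
For $h>0$, the antiprism $\A(h)$ consists of the vertices of two unit squares:
\[
 \text{lower: }\bigl(\pm\tfrac1{\sqrt2},0,-\tfrac h2\bigr),\
 \bigl(0,\pm\tfrac1{\sqrt2},-\tfrac h2\bigr);
 \qquad
 \text{upper: }\bigl(\pm\tfrac12,\pm\tfrac12,\tfrac h2\bigr).
\]
As in \cite{Zhao}, write $\F(h)=F_8(\A(h))$, $h_0=\sqrt{1+2\sqrt2}/2$ and $h_1=489/500$.

\begin{conjecture}[Mouchet's $(C_8)$, as formulated in \cite{Zhao}]
\label{conj}
The function $F_8$ attains its maximum at $\A(h_0)$, and this maximum is
\[
 C_0=16\left[\frac45+\frac1{\sqrt2}+\frac1{\sqrt5}
 +\frac{4(1+\sqrt2)}{\sqrt5\sqrt{5+4\sqrt2}}
 +\frac{3+2\sqrt2}{\sqrt{5+4\sqrt2}}-\frac1{5+4\sqrt2}\right].
\]
\end{conjecture}

\begin{theorem}[{Zhao \cite[Theorem~1.2]{Zhao}}]
\label{thm}
We have
\[
 \F(489/500)>\F(h_0)=C_0\qquad\text{and}\qquad \F'(h_0)<0.
\]
In particular, $\A(h_0)$ fails to be a local maximizer even among the antiprisms $\A(h)$, and Conjecture~\ref{conj} is false.
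\end{theorem}

\section{Reducing the angular sum to one vector}
\label{sec:reduction}

\subsection{The sum of the directions at a vertex}

Put $\lambda=1+\sqrt2$, so that $\lambda^{-1}=\sqrt2-1$ and $\lambda^2=3+2\sqrt2$. Let $v=v(h)$ be the sum of the seven unit vectors pointing from the vertex $p=(1/\sqrt2,0,-h/2)$ to the other vertices.

The unit vectors to the lower vertices are $(-1,0,0)$ and $(-1,\pm1,0)/\sqrt2$. For the upper vertices $q$, the vectors $2(q-p)$ are $(-\lambda^{-1},\pm1,2h)$ and $(-\lambda,\pm1,2h)$, with respective lengths
\[
 L=\sqrt{4h^2+4-2\sqrt2},\qquad M=\sqrt{4h^2+4+2\sqrt2}.
\]
Therefore
\begin{equation}
 v=(-\lambda,0,0)+\frac2L\,(-\lambda^{-1},0,2h)+\frac2M\,(-\lambda,0,2h).
 \label{eq:v}
\end{equation}
The cosines at $p$ are the pairwise inner products of the seven unit vectors, so they add up to $(\norm v^2-7)/2$. Every vertex contributes the same amount, because turning by $\pi/4$ about the vertical axis and then reversing the third coordinate permutes the vertices cyclically. Hence
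\begin{equation}
 \F(h)=4\bigl(\norm v^2-7\bigr).
 \label{eq:F}
\end{equation}

\subsection{The value at the conjectured height}

\begin{lemma}
\label{lem:value}
$\F(h_0)=C_0$.
\end{lemma}

\begin{proof}
The three summands in \eqref{eq:v} have squared lengths $\lambda^2$, $4-4/L^2$ and $4-4/M^2$. Their pairwise inner products are $2/L$, $2\lambda^2/M$ and $4(1+4h^2)/(LM)$. So \eqref{eq:F} reads
\[
 \frac{\F(h)}{16}=\Bigl(1-\frac1{L^2}\Bigr)+\frac1{\sqrt2}+\frac1L
 +\frac{2(1+4h^2)}{LM}+\frac{\lambda^2}M-\frac1{M^2}.
\]
At $h_0$ we have $4h^2=1+2\sqrt2$, $L^2=5$ and $M^2=5+4\sqrt2$, which gives the six terms of $C_0/16$ in order.
\end{proof}

\section{The circumscribed sphere and the sign of the derivative}
\label{sec:tangent}

All vertices of $\A(h)$ lie on a sphere centered at the origin. The vector $\tau=(h,0,\sqrt2)$ is orthogonal to $p$, so it is tangent to this sphere at $p$.

\begin{lemma}[Tangency]
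\label{lem:tangent}
The derivative $v'(h)$ is a positive multiple of $\tau$. Consequently $\F'(h)=8\ip v{v'}$ has the sign of $\ip v\tau$.
\end{lemma}

\begin{proof}
Only the unit vectors to upper vertices depend on $h$. Let $q$ be an upper vertex, and put $d=\norm{q-p}$, $u=(q-p)/d$ and $e=(0,0,1)$. Since $(q-p)'=e$ and $d'=\ip ue=h/d$, we have
\[
 u'=\frac1d\Bigl(e-\frac hd\,u\Bigr).
\]
The equality $\norm q=\norm p$ gives $\ip up=-d/2$, while $\ip ep=-h/2$. Hence $\ip{u'}p=0$. Also $\ip{u'}e=(1-h^2/d^2)/d>0$, because $q$ is not directly above $p$.

Summing over $q$, we see that $v'$ is orthogonal to $p$ and has positive third coordinate. Its second coordinate is zero by \eqref{eq:v}. The vectors with these three properties are the positive multiples of~$\tau$.
\end{proof}

From \eqref{eq:v} and $\lambda+\lambda^{-1}=2\sqrt2$ we read off
\begin{equation}
 \ip v\tau=-\lambda h+\frac{2\lambda h}L+\frac{2h}{\lambda M}
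 =\lambda h\left(\frac2L+\frac2{\lambda^2M}-1\right).
 \label{eq:sign}
\end{equation}
The last bracket is the factor called $K$ in \cite[Lemma~3.1]{Zhao}. The direction of $v'$ is implicit in the coordinate derivatives computed there, although the sphere is not used.

\section{An exact certificate with small denominators}
\label{sec:certificate}

\begin{lemma}[Decrease beyond $489/500$]
\label{lem:decrease}
We have $h_1<h_0$, and $\F'(h)<0$ for every $h\ge h_1$.
\end{lemma}

\begin{proof}
The bounds $1.414<\sqrt2<1.4145$ give $3.828<4h_0^2<3.829$, while $4h_1^2=3.825936$. So $h_1<h_0$, and for $h\ge h_1$ the number $\delta=4h_0^2-4h^2$ satisfies $\delta<0.0031<1/17^2$. Therefore
\[
 L^2=5-\delta>5-\frac1{17^2}=\Bigl(\frac{38}{17}\Bigr)^2.
\]
Using $\lambda^4=17+12\sqrt2<34$ and $128\sqrt2>180.9$, we also get
\[
 (\lambda^2M)^2=(17+12\sqrt2)(5+4\sqrt2-\delta)>181+128\sqrt2-\frac2{17}>361=19^2.
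\]
It follows that
\[
 \frac2L+\frac2{\lambda^2M}<\frac{17}{19}+\frac2{19}=1.
\]
By \eqref{eq:sign} and Lemma~\ref{lem:tangent}, $\F'(h)<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
By Lemma~\ref{lem:decrease}, $\F'$ is negative on $[h_1,h_0]$, and in particular at $h_0$. With Lemma~\ref{lem:value}, this gives $\F(h)>\F(h_0)=C_0$ whenever $h_1\le h<h_0$. Taking $h=h_1$ proves the stated inequality and refutes both assertions of Conjecture~\ref{conj}. Letting $h$ tend to $h_0$ shows that $\A(h_0)$ is not a local maximizer within the family.
\end{proof}

\begin{remark}
The precise decimals are needed only to place the height $489/500$. At $h_0$ itself, the bracket in \eqref{eq:sign} is negative exactly when $\lambda^2M>2\sqrt5/(\sqrt5-2)=10+4\sqrt5$. After squaring, this says $181+128\sqrt2>180+80\sqrt5$, which follows from $8\sqrt2>5\sqrt5$. Thus $\F'(h_0)<0$, and with it the failure of the conjecture, comes down to $128>125$.
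\end{remark}

\section{Conclusion}

By Lemma~\ref{lem:tangent}, a height is stationary exactly when the sum of the unit directions at a vertex lies along the radius of the circumscribed sphere. At Mouchet's height this sum points slightly below the center, and it still does at $489/500$. Moving the squares together therefore increases the angular sum throughout this range. Like \cite{Zhao}, this argument compares only antiprisms, and it gives no upper bound for $F_8$ on arbitrary configurations.

\section{Disclosure}

This note was written by Claude, an AI system made by Anthropic, with the text of \cite{Zhao} at hand. The theorem, the height $489/500$ and the reduction in Section~\ref{sec:reduction} come from that paper, as does the reference to \cite{HU}. The contributions here are the geometric proof of Lemma~\ref{lem:tangent} and the estimates in Section~\ref{sec:certificate}. The proof uses no machine computation and has not been independently refereed.

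\end{document}
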